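\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{fac}[df]{Fact}
\newtheorem{rma}[df]{Remark}
\newtheorem{prob}[df]{Problem}
\newtheorem*{relatedwork}{Related works}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mor}[2]{{}^{#2}\!#1}
\newcommand{\Fs}[1]{F^{\langle #1\rangle}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Oracle Complexity of Lipschitz DC Composite Optimization:\\ An Inner-Loop-Free Algorithm and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
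\maketitle

\begin{abstract}
We study the dimension-free oracle complexity of the DC composite cost function $h+(f-g)\circ\fS$. Here $f$, $g$ and $\fS$ are 1-Lipschitz, $\rho$ bounds the smoothness of $h,\fS$ and the weak convexity of $f,g$, and $\Delta$ bounds the initial gap. An inner-loop-free algorithm finds a DC critical point, up to distance $\delta$ and subgradient error $\eps\le1$, with $O((1+\Lambda)/\eps)$ queries, where $\Lambda=\Delta/(\delta\eps)+\rho\Delta/\eps^2$. We prove a matching lower bound for all randomized algorithms, even with access to the proximity operators of $f$ and $g$ at every parameter. It holds when $\Delta/(\delta\eps)$ exceeds an absolute constant and $\log_2\Lambda\le\eps^{-2/5}/30$. In the same range the complexity without composition is $\Theta(\Lambda)$. As a consequence, the $\eps^{-3}$ rate at which variable smoothing makes both the smoothing parameter and the surrogate gradient smaller than $\eps$ cannot be improved by any algorithm.
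\end{abstract}

\section{Introduction}
The subject of this paper is the cost of solving the following class of problems, in which the dimensions $d$ and $n$ are arbitrary.

\begin{prob}[Lipschitz DC composite problem]\label{problem}
Given $\Delta>0$ and $\rho\ge0$,
\[
\underset{x\in\R^d}{\text{minimize}}\ \ F(x):=h(x)+(f-g)\circ\fS(x),
\]
where
\begin{enumerate}
\item[(a)] $h:\R^d\to\R$ has a $\rho$-Lipschitz gradient;
\item[(b)] $f,g:\R^n\to\R$ are 1-Lipschitz and $\rho$-weakly convex, with computable proximity operators;
\item[(c)] $\fS:\R^d\to\R^n$ is 1-Lipschitz and has a $\rho$-Lipschitz derivative;
\item[(d)] $F(0)-\inf F\le\Delta$.
\end{enumerate}
\end{prob}

Up to rescaling, this is the problem of Yazawa, Kume and Yamada \cite{YKY} with a Lipschitz inner mapping, which is their general sufficient condition for convergence. The difference-of-convex (DC) function $f-g$ may be, for example, a multiple of the capped or the trimmed $\ell_1$ norm. Inner mappings that are only locally Lipschitz, as in phase retrieval \cite{YKY,YKY2}, are not treated here.

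The variable smoothing algorithm of \cite{YKY} takes gradient steps on the surrogates $\Fs{\mu}:=h+(\mor{f}{\mu}-\mor{g}{\mu})\circ\fS$, built from Moreau envelopes, while $\mu$ decreases to zero. It thereby avoids the inner loops of earlier DC algorithms. This raises two questions. How fast can any algorithm approach a DC critical point? Is speed lost by giving up inner loops?

Table~\ref{tab} gives our answers. Approximate criticality is defined in Definition~\ref{df:crit}, and
\[
\Lambda:=\frac{\Delta}{\delta\eps}+\frac{\rho\Delta}{\eps^2}.
\]
The lower bounds in the first two rows assume
\begin{equation}\label{eq:range}
\Delta\ge C_0\,\delta\eps\qquad\text{and}\qquad\log_2\Lambda\le\eps^{-2/5}/30,
\end{equation}
where $C_0=32\cdot10^6$. We have not optimized any constant. For fixed $\Delta$, $\rho$ and $\delta=\eps^a$ with $a\ge0$, condition \eqref{eq:range} holds for all small $\eps$.

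\begin{table}[h]
\centering
\caption{Dimension-free complexity, for both deterministic and randomized algorithms}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Goal & Queries & Range\\\hline
$(\delta,\eps)$-DC critical point & $\Theta(\Lambda/\eps)$ & \eqref{eq:range}\\
The same, when $\fS=\mathrm{Id}$ & $\Theta(\Lambda)$ & \eqref{eq:range}\\
$\nm{\nabla\Fs{\mu'}(x)}\le\eps$ for some $\mu'\le\mu$ & $\Theta(\Delta/(\mu\eps^2))$ & see Theorem~\ref{thm:vs}\\\hline
\end{tabular}
\end{table}

The first row is attained by a three-line iteration with no inner loop (Algorithm~\ref{alg}). For $\delta=\eps$ it needs $O(\eps^{-3})$ queries, where the analysis of \cite{YKY} yields $O(\eps^{-4})$; see Remark~\ref{rm:compare}. The second row shows that composition costs a factor of order exactly $1/\eps$. The third row shows that the schedule $\mu_k\propto k^{-1/3}$ is optimal for the surrogate gradient criterion of \cite{YKY}. This last fact is caused by the concave part, since for $g\equiv0$ the criterion can be met faster.

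The main obstacle to the lower bounds is the Lipschitz continuity of $f$ and $g$. The usual hard functions force $T$ orthogonal steps of a common length $\delta$, each gaining $\delta\eps$. They decrease by $T\delta\eps$ over a distance $\sqrt T\delta$, so $f-g$ can carry only $O(\eps^{-2})$ such steps. The third row needs $\eps^{-3}$ of them when $\mu=\eps$. We instead arrange steps of many different lengths in a binary tree, so that each affine piece of $g$ involves only $O(\log T)$ coordinates.

\begin{relatedwork}
Variable smoothing with $g\equiv0$ and its $\eps^{-3}$ rate are due to B\"ohm and Wright \cite{BW}. Two-point notions of criticality and differences of Moreau envelopes are used in \cite{SS} without composition. They are also used in \cite{Hu}, which obtains $O(\eps^{-4})$ from stochastic subgradients. For convex $f$ and $g\equiv0$, Drusvyatskiy and Paquette \cite{DP} obtain $\eps^{-3}$ up to a logarithm, with inner loops. The single-loop analyses in \cite{ZMPT,LDHC} concern particular algorithms. Criteria that allow $\mathfrak S(x)$ rather than $x$ to be perturbed differ from Definition~\ref{df:crit}, and the first row of Table~\ref{tab} does not apply to them.

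Algorithm~\ref{alg} resembles the proximal DC algorithm with extrapolation \cite{WCP}, but it averages the gradients of the subtracted function. Certifying stationarity from a window of accelerated steps is an idea also found in \cite{LL}.

Our lower bound uses several known devices. Chains and random rotations are used as in \cite{CDHS,WS}. Splitting a chain into odd and even links to defeat a proximity operator comes from \cite{WS}. Convex chains are inserted between nonconvex links in the minimax lower bounds \cite{LTZJ,ZYGKH}, which already suggest the term $\rho\Delta/\eps^3$. The index sets below are those of a Fenwick tree \cite{Fen}. To our knowledge, the multiscale hard function and the resulting bounds for Lipschitz DC functions are new.
\end{relatedwork}

\begin{notation}
Norms are Euclidean, $B(x,\delta)$ is a closed ball, and $t_+:=\max\{t,0\}$. The symbol $\partial$ denotes the regular subdifferential \cite{RW}. A function $\psi$ is $\rho$-weakly convex if $\psi+\frac\rho2\nm{\cdot}^2$ is convex. We put $1/0:=\infty$. Constants in $O,\Omega,\Theta$ are absolute, except that $\Delta$ and $\rho$ are regarded as fixed in bounds that display only $\eps$.
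\end{notation}

\section{Preliminary}
Write $F=F_+-F_-$ with $F_+:=h+f\circ\fS$ and $F_-:=g\circ\fS$.

\begin{df}[Approximate DC critical point]\label{df:crit}
A point $x$ is \emph{$(\delta,\eps)$-DC critical} if there are $x',x''\in B(x,\delta)$ with
\[
\dist\bigl(0,\ \partial F_+(x')-\partial F_-(x'')\bigr)\le\eps.
\]
\end{df}

For $\delta=\eps=0$ this is the DC criticality of \cite{YKY}. We verify it through a version of the Br{\o}ndsted--Rockafellar argument.

\begin{lem}\label{lem:BR}
Let $\phi$ be continuous and $\eta,\delta>0$. Suppose that $\phi(\zeta)\ge\phi(x)+\ip{a}{\zeta-x}-\eta$ for all $\zeta\in B(x,\delta)$. Then $\dist(a,\partial\phi(x'))\le3\eta/\delta$ for some $x'\in B(x,\delta)$.
\end{lem}
\begin{proof}
Let $x'$ minimize $\phi(\zeta)-\ip{a}{\zeta}+2\eta\delta^{-2}\nm{\zeta-x}^2$ over the ball. Comparison with $\zeta=x$ gives $\nm{x'-x}\le\delta/\sqrt2$. So $x'$ is an interior point, and $a-4\eta\delta^{-2}(x'-x)\in\partial\phi(x')$.
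\end{proof}

The Moreau envelope $\mor{\psi}{\mu}(z)$ and the point $\prox_{\mu\psi}(z)$ are the minimum value and the minimizer of $\psi+\frac1{2\mu}\nm{\cdot-z}^2$. The following properties are standard; see \cite{BW,HLO}.

\begin{fac}\label{fac:mor}
Let $\psi$ be 1-Lipschitz and $\rho$-weakly convex, and let $\rho\mu\le1/2$. Then $\psi-\mu/2\le\mor{\psi}{\mu}\le\psi$, and $\mor{\psi}{\mu}$ is 1-Lipschitz and $2\rho$-weakly convex. Its gradient $\mu^{-1}(\mathrm{Id}-\prox_{\mu\psi})$ is $\mu^{-1}$-Lipschitz.
\end{fac}

\begin{df}[Oracle complexity]
A \emph{query} returns one of the following at a point chosen by the algorithm:
\begin{enumerate}
\item[(a)] the value and the derivative of $h$ or $\fS$;
\item[(b)] the value and the subdifferential of $f$ or $g$;
\item[(c)] $\prox_{\mu f}$ or $\prox_{\mu g}$, for any chosen $\mu>0$ at which it is single-valued.
\end{enumerate}
All other computation is free. The \emph{complexity} of a goal is the least number of queries with which some algorithm achieves it, with probability at least $1/2$, on every instance in every dimension.
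\end{df}

All algorithms used for our upper bounds are deterministic.

\section{Accelerated Smoothing Algorithm for DC Composite Problem}
\subsection{Design of Convex Surrogate Functions}
For $\rho\mu\le1/2$, define
\[
P:=h+\mor{f}{\mu}\circ\fS+2\rho\nm{\cdot}^2,\qquad Q:=\mor{g}{\mu}\circ\fS+2\rho\nm{\cdot}^2 .
\]
The error of linearizing $\fS$ at $x$ is at most $\frac\rho2\nm{\zeta-x}^2$ at $\zeta$. By Fact~\ref{fac:mor}, the functions $\mor{f}{\mu}\circ\fS$ and $\mor{g}{\mu}\circ\fS$ are therefore $3\rho$-weakly convex, and their gradients are $(\mu^{-1}+\rho)$-Lipschitz. Hence $P$ and $Q$ are convex, and $\nabla P$ is Lipschitz with constant $L:=4/\mu$. Moreover,
\begin{equation}\label{eq:close}
P-Q=\Fs{\mu},\qquad|\Fs{\mu}-F|\le\mu/2 .
\end{equation}

\subsection{Proposed Algorithm and Its Complexity Analysis}
Algorithm~\ref{alg} applies momentum to $P$ and replaces $\nabla Q$ by a moving average. Both have a memory of about $m$ iterations. An iteration uses $O(1)$ queries.

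\begin{algorithm}[h]
\caption{Accelerated smoothing for Problem~\ref{problem}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^d$, an integer $m\ge2$, and $\mu>0$ with $\rho\mu m^2\le1$.
\STATE $\theta\leftarrow1/m$, \ $x_{-1}\leftarrow x_0$, \ $v_0\leftarrow\nabla Q(x_0)$
\FOR{$k=0,1,2,\dots$}
\STATE $\tilde x_k\leftarrow x_k+(1-\theta)(x_k-x_{k-1})$
\STATE $x_{k+1}\leftarrow\tilde x_k-\frac\mu4\,(\nabla P(\tilde x_k)-v_k)$
\STATE $v_{k+1}\leftarrow(1-\theta)v_k+\theta\,\nabla Q(x_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\hat\ell_k$ be the affine tangent of $Q$ at $x_k$. Put $\ell_0:=\hat\ell_0$ and $\ell_{k+1}:=(1-\theta)\ell_k+\theta\hat\ell_{k+1}$. Then $\ell_k$ is an affine minorant of $Q$ with gradient $v_k$. Define
\[
\Phi_k:=P-\ell_k,\qquad e_k:=\Phi_k(x_k),\qquad r_k:=x_k-x_{k-1},\qquad\cH_k:=e_k+\tfrac L2\nm{r_k}^2,
\]
and $\gamma_{k+1}:=Q(x_{k+1})-\ell_k(x_{k+1})\ge0$. For $k\ge m$, let
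\[
\Gamma_k:=\cH_{k-m}-\cH_k+\tfrac L2\nm{r_{k-m}}^2+\tfrac L2\nm{r_k}^2+\gamma_k .
\]
This quantity can be computed with $O(1)$ further queries per iteration. It serves as a stopping test.

\begin{lem}\label{lem:descent}
If $F(x_0)-\inf F\le\Delta$, then
\begin{equation}\label{eq:descent}
\cH_{k+1}\le\cH_k-\theta\bigl(\tfrac L2\nm{r_k}^2+\gamma_{k+1}\bigr)\qquad\text{and}\qquad\sum_{k\ge m}\Gamma_k\le3m(\Delta+\mu).
\end{equation}
\end{lem}
\begin{proof}
The point $x_{k+1}$ is a gradient step of size $1/L$ from $\tilde x_k$ on the convex $L$-smooth function $\Phi_k$. Hence, for every $\xi\in\R^d$,
\begin{equation}\label{eq:three}
\Phi_k(x_{k+1})\le\Phi_k(\xi)+\tfrac L2\bigl(\nm{\xi-\tilde x_k}^2-\nm{\xi-x_{k+1}}^2\bigr).
\end{equation}
We also have $e_{k+1}=\Phi_k(x_{k+1})-\theta\gamma_{k+1}$. The choice $\xi=x_k$ gives the first inequality, because $(1-\theta)^2\le1-\theta$.

Since $\cH_0=\Fs{\mu}(x_0)$ and $\cH_k\ge\Fs{\mu}(x_k)$, the total decrease of $\cH_k$ is at most $\Delta+\mu$ by \eqref{eq:close}. Thus each of $\sum_{k\ge m}(\cH_{k-m}-\cH_k)$ and $\sum_{k\ge0}(\frac L2\nm{r_k}^2+\gamma_{k+1})$ is at most $m(\Delta+\mu)$. The second inequality follows.
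\end{proof}

\begin{thm}\label{thm:upper}
Let $F(x_0)-\inf F\le\Delta$. If $\Gamma_k\le\mu$, then $x_k$ is $(m\mu,\,240/m)$-DC critical. This test is passed by all but at most $4m+3m\Delta/\mu$ indices $k\ge0$.
\end{thm}
\begin{proof}
The count follows from Lemma~\ref{lem:descent}. Suppose that $\Gamma_k\le\mu$, put $\delta:=m\mu$, and fix $\zeta\in B(x_k,\delta)$. Sums over $j$ run from $k-m$ to $k-1$. Let $\bar\ell:=\theta\sum_j\ell_j$, and let $\bar v$ be its gradient.

\emph{Step 1: the function $Q$.} We have $Q-\ell_{j+1}\ge(1-\theta)(Q-\ell_j)$. Hence $(Q-\ell_j)(x_k)\le(1-\theta)^{1-m}\gamma_k\le3\mu$ for each $j$ in the sum. Averaging gives
\begin{equation}\label{eq:Q}
Q(\zeta)\ge\bar\ell(\zeta)\ge Q(x_k)+\ip{\bar v}{\zeta-x_k}-3\mu .
\end{equation}

\emph{Step 2: the function $P$.} Put $z_j:=x_j+(m-1)r_j$. Then $\tilde x_j=(1-\theta)x_j+\theta z_j$ and $x_{j+1}=(1-\theta)x_j+\theta z_{j+1}$. Apply \eqref{eq:three} at index $j$ with $\xi=(1-\theta)x_j+\theta\zeta$. By convexity,
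\[
e_{j+1}\le(1-\theta)e_j+\theta\Phi_j(\zeta)+\tfrac{L\theta^2}2\bigl(\nm{\zeta-z_j}^2-\nm{\zeta-z_{j+1}}^2\bigr).
\]
Summing over $j$ yields
\begin{equation}\label{eq:sum}
P(\zeta)-\bar\ell(\zeta)\ge\theta\sum_je_j+(e_k-e_{k-m})-\tfrac{L\theta^2}2\nm{\zeta-z_{k-m}}^2 .
\end{equation}
By \eqref{eq:descent} and $\Gamma_k\le\mu$, we have $\theta\sum_j\frac L2\nm{r_j}^2\le\mu$. The first term on the right of \eqref{eq:sum} is thus at least $\cH_k-\mu\ge P(x_k)-Q(x_k)-\mu$. The second is at least $-\Gamma_k\ge-\mu$.

For the third term, the Cauchy--Schwarz inequality gives $\sum_j\nm{r_j}\le\delta$. Also $\nm{r_k},\nm{r_{k-m}}\le\mu$. Hence
\[
\nm{\zeta-z_{k-m}}\le\delta+\nm{x_k-x_{k-m}}+m\nm{r_{k-m}}\le4\delta,
\]
and the third term is at least $-32\mu$. Together with \eqref{eq:Q}, we get
\begin{equation}\label{eq:P}
P(\zeta)\ge P(x_k)+\ip{\bar v}{\zeta-x_k}-37\mu .
\end{equation}

\emph{Step 3: return to $F_\pm$.} In \eqref{eq:Q} and \eqref{eq:P}, removing $2\rho\nm{\cdot}^2$ changes the slope to $a:=\bar v-4\rho x_k$ and costs at most $2\rho\delta^2\le2\mu$. Removing the smoothing costs at most $\mu/2$. So $F_+$ and $F_-$ both satisfy the hypothesis of Lemma~\ref{lem:BR}, with the same $a$ and with $\eta=40\mu$. Each of them has a subgradient within $120/m$ of $a$ at some point of $B(x_k,\delta)$.
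\end{proof}

\begin{rma}[Variable smoothing parameter]
Let $\rho\le1$. Use $(m,\mu)=(2^i,4^{-i})$ for $i=1,2,\dots$, and restart from the current point with the next $i$ as soon as $\Gamma_k\le\mu$. Each stage raises $F$ by at most its value of $\mu$, by \eqref{eq:close} and \eqref{eq:descent}. Hence, for every $\eps\le1$, an $(\eps,\eps)$-DC critical point is certified within $O((\Delta+1)\eps^{-3})$ iterations. Neither $\eps$ nor $\Delta$ has to be known.
\end{rma}

\begin{rma}[Comparison with gradient steps]\label{rm:compare}
Suppose that $\rho\delta\le\eps\le1/2$, $\mu\le\delta\eps$ and $\nm{\nabla\Fs{\mu}(x)}\le\eps$. Lemma~\ref{lem:BR}, applied to $F_\pm$ with $\eta=\mu/2+2\rho\delta^2$, shows that $x$ is $(\delta,16\eps)$-DC critical. The estimate $\min_k\nm{\nabla\Fs{\mu_k}(x_k)}^2\le C/\sum_k\mu_k$ of \cite{YKY} guarantees such a point after order $\delta^{-1}\eps^{-3}$ iterations, for the best schedule. Theorem~\ref{thm:upper} saves a factor $1/\eps$.
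\end{rma}

\section{Hard Instances of DC Composite Problem}\label{sec:hard}
\subsection{Design of the Hard Function}
The variables form $T$ blocks. The subtracted function pushes the first coordinate $p_j$ of block $j$ upward. A chain of constraints passes this motion to the last coordinate $q_j$, and the push moves on to the next block once $q_j$ is large. The symbols introduced in this section are independent of those in Section~III.

Fix integers $K\ge1$ and $M\ge6K^{5/2}$. Put $T:=2^K$ and $A:=10^6$. For $1\le i\le T$, the \emph{level} $l(i)$ is the largest $l$ such that $2^l$ divides $i$. For $1\le i,j\le T$, define
\[
I_i:=\{i-2^{l(i)}+1,\dots,i\},\qquad H_j:=\bigl\{2^l\lfloor(j-1)/2^l\rfloor:\ l\ge0\bigr\}\setminus\{0\}.
\]
For example, $H_8=\{4,6,7\}$. The following properties are read off from the binary expansion of $j-1$. In them, $b:=\min I_i$.
\begin{enumerate}
\item[(H1)] The elements of $H_j$ have distinct levels, all less than $K$. The sets $I_i$ with $i\in H_j$ partition $\{1,\dots,j-1\}$.
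\item[(H2)] If $j\in I_i$, then $H_j$ consists of $H_b$ and some elements of level less than $l(i)$.
\item[(H3)] If $i\in H_j$, then $j\le i+2^{l(i)}$, and $H_j$ consists of $H_b$, $i$ and some elements greater than $i$. For $i<T$, we have $H_{i+1}=H_b\cup\{i\}$.
\end{enumerate}
Define weights, lengths and offsets by
\[
w_i:=5(l(i)+1)^2,\qquad s_i:=\frac{A\,2^{l(i)}}{(l(i)+1)^2}\ \ (i<T),\qquad s_T:=AT,\qquad E_j:=2\sum_{i<j}s_i .
\]
Strictly between two consecutive multiples of $2^l$ in $[0,T]$, there are $2^{l-1-l'}$ indices of each level $l'<l$. The sum over these indices satisfies
\begin{equation}\label{eq:lengths}
\sum_is_i=A\,2^{l-1}\sum_{l'<l}(l'+1)^{-2}\le A\,2^l .
\end{equation}
In particular $E_T\le2AT$. So the average length is bounded, although some steps are very long.

Let $J\in\{1,M\}$ and $N:=T(J+2)$. A vector $\chi\in\R^N$ consists of the blocks $(p_j,\xi_{j,1},\dots,\xi_{j,J},q_j)$ for $j=1,\dots,T$, in this order. The subtracted convex function is
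\[
\psi:=\max_{1\le j\le T}\psi_j,\qquad\psi_j(\chi):=(p_j+5)_++\sum_{i\in H_j}w_i(q_i-s_i)+E_j .
\]
Note that $\psi\ge\psi_1\ge0$. Every subgradient of $\psi$ has a zero $\xi$-part and a $p$-part of norm at most $1$. By (H1), its $q$-part has norm at most $5K^{5/2}$. Thus $\psi$ is $M$-Lipschitz.

For the constraints, put $t_{j,0}:=p_j/\sqrt J$, $t_{j,i}:=\xi_{j,i}$ for $1\le i\le J$, and $t_{j,J+1}:=q_j/\sqrt J$. A \emph{link} is a constraint
\[
|t_{j,i}-t_{j,i+1}|\le\kappa:=\frac1{(J+1)\sqrt J}\qquad(0\le i\le J).
\]
Let $\cC_1$ be the set defined by all links with odd $i$, and $\cC_2$ the set defined by those with even $i$. Let
\[
\cC_0:=\{\chi:-1\le q_j\le s_j\text{ for all }j\},\qquad\cC:=\cC_0\cap\cC_1\cap\cC_2 .
\]
The set $\cC$ is compact and convex, it contains $0$, and $|p_j-q_j|\le1$ on it.

We use two variants. The \emph{split} variant has $J=M$ and $\mathcal F:=\{\cC_0,\cC_1,\cC_2\}$. The \emph{plain} variant has $J=1$ and $\mathcal F:=\{\cC\}$. In both, put
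\[
\phi_X:=16M\dist(\cdot,X)\quad(X\in\mathcal F),\qquad D:=\sum_{X\in\mathcal F}\dist(\cdot,X).
\]

\begin{lem}\label{lem:eb}
For every $\chi$ there is $\bar\chi\in\cC$ such that $\nm{\chi-\bar\chi}\le4MD(\chi)$ and $\ip{v}{\chi-\bar\chi}\le5MD(\chi)$ for every subgradient $v$ of $\psi$ at any point. Moreover, $\sum_X\phi_X-\psi\ge-4AT$.
\end{lem}
\begin{proof}
Write $D=D(\chi)$. In the plain variant, let $\bar\chi$ be the projection onto $\cC$.

In the split variant, first project onto $\cC_0$. Links of equal parity involve disjoint coordinates, and their normal vectors have norm at most $\sqrt2$. So the vector $\sigma$ of link violations $(|t_{j,i}-t_{j,i+1}|-\kappa)_+$ now satisfies $\nm\sigma\le\sqrt2D$. Keep each $q_j$ fixed and clip all differences $t_{j,i}-t_{j,i+1}$ to $[-\kappa,\kappa]$. Each $t_{j,i}$ moves by at most $\sqrt{J+1}\,\nm{\sigma_j}$, where $\sigma_j$ is the part of $\sigma$ in block $j$. Block $j$ therefore moves by at most $\sqrt{2J(J+1)}\,\nm{\sigma_j}\le2M\nm{\sigma_j}$. The total displacement is at most $D+2\sqrt2MD\le4MD$.

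In both variants the $q$-part moves by at most $D$. This gives $\ip{v}{\chi-\bar\chi}\le4MD+MD$. Finally, $\psi(\chi)\le\psi(\bar\chi)+5MD$ by convexity, and $\psi(\bar\chi)\le AT+6+E_T\le4AT$.
\end{proof}

Call $r\in\{1,\dots,N-1\}$ a \emph{cut} of a convex function $\phi$ on $\R^N$ if there is a convex $\phi'\le\phi$ with two properties. It depends only on the first $r$ coordinates, and it equals $\phi$ whenever all later coordinates have absolute value less than $\kappa/2$.

\begin{lem}\label{lem:cut}
Each of the functions $\psi$ and $\phi_X$ has a cut among any three consecutive indices in $\{1,\dots,N-1\}$. Also $\psi(0)=5$.
\end{lem}
\begin{proof}
Each $X\in\mathcal F$ is a product of sets in at most three consecutive coordinates. Each factor contains the cube of half-width $\kappa/2$ about $0$. Dropping the later factors shows that every boundary between factors is a cut of $\phi_X$.

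For $\psi$, we show that every $r$ not divisible by $J+2$ is a cut. Put $a:=\lceil r/(J+2)\rceil$. The function $\max_{j\le a}\psi_j$ depends only on the first $r$ coordinates. Suppose that all later coordinates are at most $1$. Then $q_i\le1$ for $i\ge a$, and $p_j\le1$ for $j>a$.

Let $j>a$. By (H1), there is $i\in H_j$ with $a\in I_i$. Put $l:=l(i)$ and $b:=\min I_i\le a$. By (H3), the indices $b,\dots,j-1$ lie strictly between $i-2^l$ and $i+2^l$, which are consecutive multiples of $2^{l+1}$. Hence (H3) and \eqref{eq:lengths} give
\[
\psi_j-\psi_b\le6+w_i(1-s_i)+4A\,2^l=6+5(l+1)^2-A\,2^l<0 .
\]
Thus $\psi=\max_{j\le a}\psi_j$ at such points. The case $a=1$ gives $\psi(0)=5$.
\end{proof}

We now hide the coordinates by a rotation, and make the functions radial far from the origin. Let $U\in\R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$. Put $R:=36M\max_{\chi\in\cC}\nm\chi$, so that $R\ge36MAT$. Define convex functions on $\R^d$ by
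\[
\tilde\phi_X(x):=\max\{\phi_X(U^\top x),\ 32M(\nm x-R)\},\qquad\tilde\psi(x):=\max\{\psi(U^\top x),\ 2M(\nm x-3R)\},
\]
and put $\tilde\phi:=\sum_X\tilde\phi_X$. The functions $\tilde\phi_X$ are $32M$-Lipschitz, and $\tilde\psi$ is $2M$-Lipschitz. All of them equal their radial terms when $\nm x>7R$. Since $\tilde\phi$ dominates the radial term of $\tilde\psi$, Lemma~\ref{lem:eb} gives
\begin{equation}\label{eq:gap}
\tilde\phi-\tilde\psi\ge-4AT,\qquad\tilde\phi(0)=0,\qquad\tilde\psi\ge0 .
\end{equation}

\subsection{Location of Approximate Critical Points}
\begin{lem}\label{lem:nocrit}
Let $y\in\partial\tilde\phi(x')$ and $v\in\partial\tilde\psi(x'')$ satisfy $\nm{y-v}\le1/4$. Assume that either $\nm{x'-x''}\le2$ or $x'-x''=v$. Then $\nm{x'}\le2R$ and $\ip{u_N}{x'}=AT$.
\end{lem}
\begin{proof}
Put $\chi':=U^\top x'$ and $\chi'':=U^\top x''$, and mark their coordinates with one and two primes.

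\emph{Step 1: the radial terms are negligible.} By the rule for subdifferentials of maxima,
\[
y=U\nu+\vartheta\,x'/\nm{x'},\qquad\nu=\sum_X(1-\theta_X)\nu_X,\qquad\vartheta=32M\sum_X\theta_X,
\]
with $\nu_X\in\partial\phi_X(\chi')$ and $\theta_X\in[0,1]$. If $\nm{x'}<R$, all $\theta_X$ vanish, and terms containing $\vartheta$ are read as zero. If $\nm{x'}>2R$, all $\theta_X$ equal $1$.

Since $0$ minimizes $\phi_X$, we have $\ip{\nu}{\chi'}\ge0$. Therefore $\vartheta\le\nm y\le3M$. It follows that every $\theta_X\le1/2$ and that $\nm{x'}\le2R$. Then $\nm{x''}<3R$, so $v=U\hat v$ with $\hat v\in\partial\psi(\chi'')$. With $c:=\vartheta/\nm{x'}\le3M/R$, we obtain
\begin{equation}\label{eq:reduced}
\nm{\nu+c\chi'-\hat v}\le1/4,\qquad c\nm\chi\le1/12\quad(\chi\in\cC).
\end{equation}

\emph{Step 2: $\chi'$ is feasible.} Take $\bar\chi$ from Lemma~\ref{lem:eb} for $\chi'$, and put $D:=D(\chi')$. Convexity gives $\ip{\nu}{\chi'-\bar\chi}\ge\frac12\sum_X\phi_X(\chi')=8MD$. Also $\ip{c\chi'}{\chi'-\bar\chi}\ge\ip{c\bar\chi}{\chi'-\bar\chi}$. Hence \eqref{eq:reduced} yields
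\[
8MD\le5MD+\bigl(\tfrac14+\tfrac1{12}\bigr)4MD ,
\]
so $D=0$. Thus $\chi'\in\cC$, the vector $\nu$ is normal to $\cC$ at $\chi'$, and $\nm{\nu-\hat v}\le1/3$.

Under either assumption on $x'-x''$, we have $|p_j''-p_j'|\le2$ and $|q_i''-q_i'|\le w_i$. Therefore
\begin{equation}\label{eq:box}
-4\le p_j''\le s_j+3,\qquad q_i''\le s_i+w_i .
\end{equation}
In particular, each $\psi_j$ is affine near $\chi''$. Call $j$ \emph{active} if $\psi_j(\chi'')=\psi(\chi'')$, and call $i$ \emph{full} if $q_i'=s_i$.

\emph{Step 3: if $i<T$ is full, then no $j\in I_i$ is active.} Put $l:=l(i)$ and $b:=\min I_i$. By (H2) and (H3), the terms indexed by $H_b$ cancel in $\psi_{i+1}-\psi_j$. We have $E_{i+1}-E_j\ge s_i+s_j$ and $q_i''\ge s_i-w_i$. So \eqref{eq:box} gives
\[
(\psi_{i+1}-\psi_j)(\chi'')\ge s_i+s_j-(s_j+8)-25\sum_{l'=0}^{l}(l'+1)^4\ge\frac{A\,2^l}{(l+1)^2}-33(l+1)^5 .
\]
This is positive, because $(l+1)^72^{-l}<2\cdot10^4$ for all integers $l\ge0$.

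\emph{Step 4: $T$ is full.} Suppose that it is not. Write $\hat v=\sum_j\alpha_j\nabla\psi_j(\chi'')$ as a convex combination over the active indices. Let $a$ be the smallest active index, and put
\[
Z:=\{i:a\in I_i\},\qquad\beta_i:=\sum_{j:\,i\in H_j}\alpha_j .
\]
The set $Z$ contains $a$, and its elements have distinct levels. By Step 3 and our supposition, none of them is full. By (H1), the set $H_j$ meets $Z$ exactly once for each $j>a$, and $H_a$ does not meet $Z$. Hence $\alpha_a+\sum_{i\in Z}\beta_i=1$.

Let $\omega_i\in\R^N$ equal $(1,J^{-1/2},\dots,J^{-1/2},1)$ in block $i$ and zero elsewhere. Its norm is $\sqrt3$, and moving along it leaves every link difference unchanged. For $i\in Z$, it is therefore a feasible direction of $\cC$ at $\chi'$, so $\ip{\nu}{\omega_i}\le0$. Consequently
\[
\alpha_i+w_i\beta_i=\ip{\hat v}{\omega_i}\le\ip{\hat v-\nu}{\omega_i}\le1/\sqrt3\qquad(i\in Z).
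\]
This gives
\[
1=\alpha_a+\sum_{i\in Z}\beta_i\le\frac1{\sqrt3}\Bigl(1+\sum_{l\ge0}\frac1{5(l+1)^2}\Bigr)<1,
\]
a contradiction. So $\ip{u_N}{x'}=q_T'=AT$.
\end{proof}

\subsection{Information Revealed by Queries}
In one \emph{round}, an algorithm chooses a point $x$ and a parameter $\mu\ge0$ for each of the functions $\tilde\psi$ and $\tilde\phi_X$. For each function it receives the proximal point $z$, with $z:=x$ if $\mu=0$, together with the value and the subdifferential at $z$.

\begin{lem}\label{lem:hide}
Let $d$ be sufficiently large in terms of $K$ and $M$, and let $U$ be uniformly distributed. Let $\hat x$ be the output of any randomized algorithm that uses fewer than $N/3$ rounds. With probability at least $3/4$, either $\nm{\hat x}>7R$ or $|\ip{u_N}{\hat x}|\le1$.
\end{lem}
\begin{proof}
We may fix the algorithm's randomness. Consider the following simulated run. In round $t$, replace each of $\psi$ and $\phi_X$ by its minorant at a fixed cut $r\in\{3t-2,3t-1,3t\}$ from Lemma~\ref{lem:cut}, and keep the radial terms. By induction, the answer for that function depends only on $u_1,\dots,u_r$. The simulated output depends only on $u_1,\dots,u_{N-1}$.

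Given $u_1,\dots,u_r$, each later column $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. For a point $z$ determined by $u_1,\dots,u_r$, Chebyshev's inequality gives
\[
\Pr\bigl(\nm z\le7R\ \text{ and }\ |\ip{u_i}{z}|\ge\kappa/2\bigr)\le\frac{196R^2}{\kappa^2(d-N)}\qquad(i>r).
\]
Apply this to every returned point and to the output. There are at most $2N^2$ events in total. For large $d$, none of them occurs with probability at least $3/4$.

In that case each simulated function coincides with the true function near its returned point $z$. If $\nm z\le7R$, this follows from the definition of a cut. Otherwise both functions equal the radial term near $z$. The values and subdifferentials at $z$ therefore agree. A proximal point of a convex function is characterized by the subdifferential at that point, so $z$ is also the true proximal point. By induction the simulated run is the true run, and its output has the stated property.
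\end{proof}

\section{Oracle Complexity and Application to Variable Smoothing}
\subsection{Complexity of DC Critical Points}
\begin{thm}\label{thm:main}
Let $\delta>0$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} finds a $(\delta,\eps)$-DC critical point of Problem~\ref{problem} with $O((1+\Lambda)/\eps)$ queries. Under \eqref{eq:range}, the complexity of this goal is $\Theta(\Lambda/\eps)$.
\item[(b)] Under \eqref{eq:range}, the complexity on instances with $\fS=\mathrm{Id}$ is $\Theta(\Lambda)$.
\end{enumerate}
The lower bounds hold for convex $f,g$ and a known linear $\fS$. If $\rho\delta\le4\eps$, they hold with $h\equiv0$.
\end{thm}
\begin{proof}
\emph{Upper bound in (a).} Take $x_0=0$, $m=\lceil240/\eps\rceil$ and $\mu=\min\{\delta,\eps/\rho\}/(\eps m^2)$. Then $\rho\mu m^2\le1$, $m\mu\le\delta$ and $m\Delta/\mu\le\eps^2m^3\Lambda$. Theorem~\ref{thm:upper} gives the bound.

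\emph{Upper bound in (b).} This is the standard proximal DC iteration. Put $\tau:=\min\{\delta/\eps,1/(4\rho)\}$ and
\[
x^+:=\prox_{\tau f}\bigl(x-\tau(\nabla h(x)-v)\bigr),\qquad v\in\partial g(x).
\]
The definition of $x^+$, the smoothness of $h$ and the weak convexity of $g$ give
\[
F(x^+)\le F(x)-\frac{\nm{x^+-x}^2}{4\tau},\qquad\dist(v,\partial F_+(x^+))\le\frac{2\nm{x^+-x}}\tau .
\]
If $\nm{x^+-x}\le\eps\tau/2$, then $x$ is $(\delta,\eps)$-DC critical. Otherwise $F$ decreases by at least $\eps^2\tau/16$, which can happen only $O(\Lambda)$ times.

\emph{Lower bounds: parameters.} Put $\lambda:=\min\{\delta,4\eps/\rho\}$, so that $\Lambda/5\le\Delta/(\eps\lambda)\le\Lambda$. Let $T=2^K$ be the largest power of two with $16A\eps\lambda T\le\Delta$. The first condition in \eqref{eq:range} gives $K\ge1$, $T=\Theta(\Lambda)$ and $\delta/\lambda\le T$. The second gives $6\le6K^{5/2}\le1/(768\eps)$. Hence $M:=\lfloor1/(384\eps)\rfloor$ satisfies $M\ge6K^{5/2}$ and $M=\Theta(1/\eps)$.

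\emph{Lower bounds: instances.} Suppose first that $\lambda=\delta$, and take $h\equiv0$. For (a), use the split variant of Section~\ref{sec:hard} with $\fS(x):=(x,x,x)/\sqrt3$ and
\[
f(z_0,z_1,z_2):=4\eps\lambda\sum_{i=0}^2\tilde\phi_{\cC_i}(\sqrt3z_i/\lambda),\qquad g(z_0,z_1,z_2):=4\eps\lambda\,\tilde\psi(\sqrt3z_0/\lambda).
\]
For (b), use the plain variant with $f:=4\eps\lambda\,\tilde\phi(\cdot/\lambda)$ and $g:=4\eps\lambda\,\tilde\psi(\cdot/\lambda)$.

If $\lambda<\delta$, keep $f$ and $\fS$, but take $g\equiv0$ and $h:=-4\eps\lambda\,(\mor{\tilde\psi}{1})(\cdot/\lambda)$. The gradient of $h$ is then Lipschitz with constant $4\eps/\lambda=\rho$.

In every case $f$ and $g$ are convex, with Lipschitz constants at most $384\eps M\le1$. By \eqref{eq:gap} and $0\le\mor{\tilde\psi}{1}\le\tilde\psi$, the initial gap is at most $16A\eps\lambda T\le\Delta$. So these are instances of Problem~\ref{problem}. Each query can be answered from one round, because $f$ is separable in $z_0,z_1,z_2$ in the split variant.

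\emph{Lower bounds: conclusion.} Suppose that $\lambda\hat x$ is $(\delta,\eps)$-DC critical. After rescaling, some $x'\in B(\hat x,\delta/\lambda)$ satisfies the hypotheses of Lemma~\ref{lem:nocrit}. Indeed, if $\lambda=\delta$, then $\nm{x'-x''}\le2$. If $\lambda<\delta$, take $x'':=\prox_{\tilde\psi}(x')$ and $v:=\nabla(\mor{\tilde\psi}{1})(x')=x'-x''$. Therefore
\[
\nm{\hat x}\le2R+T\le7R,\qquad\ip{u_N}{\hat x}\ge AT-T>1 .
\]
By Lemma~\ref{lem:hide}, an algorithm with fewer than $N/3$ queries achieves this with probability at most $1/4$ for random $U$, and hence also for some fixed $U$. Finally, $N=T(M+2)=\Theta(\Lambda/\eps)$ in (a), and $N=3T=\Theta(\Lambda)$ in (b).
\end{proof}

\subsection{Optimality of the Variable Smoothing Rate}
The convergence analysis in \cite{YKY} controls the gradient of the surrogate function. The next theorem gives the complexity of that criterion.

\begin{thm}\label{thm:vs}
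Assume that $0<\mu\le\Delta$, $\rho\mu\le1/2$, $0<\eps\le C_0^{-1/2}$ and $\log_2(\Delta/(\mu\eps^2))\le\eps^{-2/5}/30$. For Problem~\ref{problem}, the complexity of finding $x$ and $\mu'\in(0,\mu]$ with $\nm{\nabla\Fs{\mu'}(x)}\le\eps$ is $\Theta(\Delta/(\mu\eps^2))$. The lower bound holds with $h\equiv0$, $\fS=\mathrm{Id}$ and convex $f,g$.
\end{thm}
\begin{proof}
The gradient of $\Fs{\mu}$ is Lipschitz with constant $2/\mu+3\rho\le4/\mu$. While its norm exceeds $\eps$, a gradient step of size $\mu/4$ decreases $\Fs{\mu}$ by at least $\mu\eps^2/8$. The total decrease is at most $\Delta+\mu\le2\Delta$. This proves the upper bound.

For the lower bound, let $h\equiv0$ and $\fS=\mathrm{Id}$, and let $(x,\mu')$ be a successful output. Put $x':=\prox_{\mu'f}(x)$ and $x'':=\prox_{\mu'g}(x)$. Then $(x-x')/\mu'\in\partial f(x')$ and $(x-x'')/\mu'\in\partial g(x'')$. The difference of these subgradients is $\nabla\Fs{\mu'}(x)$, so $\nm{x'-x''}\le\mu\eps$. One more query thus produces the $(\mu\eps,\eps)$-DC critical point $x'$. Apply Theorem~\ref{thm:main}(b) with $\rho=0$ and $\delta=\mu\eps$. The assumptions imply \eqref{eq:range} for these values.
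\end{proof}

\begin{rma}[Interpretation of Theorem~\ref{thm:vs}]
Take $\Delta=\rho=1$ and $\mu=\eps\to0$. With $\mu_k\propto k^{-1/3}$, the estimate of \cite{YKY} quoted in Remark~\ref{rm:compare} meets the criterion in $O(\eps^{-3})$ iterations. No smoothing schedule, momentum, randomization or inner loop can lower this exponent in the number of queries.

If $g\equiv0$, however, the surrogate is $O(1/\eps)$-smooth and $O(1)$-weakly convex. The accelerated method for almost convex functions in \cite{CDHS2} then meets the same criterion with $\eps^{-5/2}$ queries, up to a logarithm. For this criterion, DC composite problems are therefore strictly harder than weakly convex ones.
\end{rma}

\section{Conclusion}
In the range \eqref{eq:range}, finding a $(\delta,\eps)$-DC critical point of Problem~\ref{problem} takes $\Theta(\Delta\delta^{-1}\eps^{-2}+\rho\Delta\eps^{-3})$ queries, and an inner-loop-free algorithm attains this order. For the surrogate gradient criterion with $\mu=\eps$, variable smoothing already has the optimal exponent.

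The lower bounds are worst-case statements in high dimension, and they do not exclude faster convergence for a particular loss. We have not determined the complexity outside \eqref{eq:range}, for example when $\eps$ is fixed and $\delta\to0$.

\end{document}
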